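# Exact finite sample lower bounds for quantile regression and cases where the Huber approximation attains them

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the guarantees of Sherwood and Li (2022) for Huber-approximated quantile regression can be improved, and gives lower bounds that are exact at every sample size. The errors are independent and may be heteroscedastic. They satisfy an exponential tail condition that covers all log-concave densities with a given lower bound at the quantile. For every full rank design, a sublevel set of the check loss has the largest worst-case coverage among all regions of its volume. An analogue holds in any dimension for finite parameter sets. For a single categorical predictor, the Huber approximation with parameter $\gamma$ maximizes, over all estimators, the worst-case probability that every level is estimated to within $\gamma$. For that design and small tolerances, the problem is also solved with no tail condition, for locally Lipschitz densities whose permitted slope is at least an explicit threshold. For independent Gaussian groups and very sparse signals, the method yields the sharp sample size for feature selection.

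**Keywords:** quantile regression; Huber regression; minimax lower bound; feature selection

## 1 Introduction

We consider how accurately a linear conditional quantile can be estimated when the error densities are unknown, but are at least $c_f$ at the quantile. Sherwood and Li (2022) replaced the check loss of Koenker and Bassett (1978) by a Huber approximation with parameter $\gamma$ and added a group lasso penalty. For small $\gamma$ they recovered the guarantee of Kato (2011): with high probability the true coefficients lie in a ball around the estimator, with radius proportional to $1/c_f$. In their theory the approximation is a source of error, yet in their simulations it often beats the exact loss. This raises two questions. What is the best possible guarantee of this kind? Can the approximation itself be optimal?

Existing theory gives approximate answers. Newey and Powell (1990) found the asymptotic efficiency bound, and Wang and He (2024) found the sparse minimax rate up to constants. The Huber approximation is a convolution of the check loss with a uniform kernel. At a smooth density, such smoothing lowers the asymptotic mean squared error by a relative amount of order $n^{-1/3}$ (Kaplan and Sun, 2017; Fernandes et al, 2021). He et al (2023) and Tan et al (2022) give upper bounds in growing dimension. Chernozhukov et al (2009) construct confidence regions that are valid in finite samples. None of these identifies a procedure that is optimal at a given sample size.

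This paper identifies such procedures in four settings. The first three assume a tail condition that includes log-concave errors.

1. For every full rank design we find the best worst-case coverage of a region of given volume. The same is done for finite parameter sets in any dimension.
2. For one categorical predictor, the unpenalized estimator of Sherwood and Li is exactly minimax for the event that its largest error exceeds $\gamma$.
3. For independent Gaussian groups and very sparse signals, we find the sharp threshold for feature selection under arbitrary heteroscedasticity.
4. For one categorical predictor and small tolerances, we solve the problem under the local smoothness condition of Sherwood and Li, which allows heavy tails. The bound on the slope of the density must be at least an explicit constant. At the median this constant is sharp: a uniform gain of order $n^{-1/3}$ is possible below it and impossible from it onward.

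The closest earlier work is in robust statistics. Huber (1965, 1968) used least favorable pairs to obtain a finite sample minimax estimator of location under contamination. Rieder (1989) extended this to regression with one parameter. Both concern a scalar parameter and the larger of two one-sided error probabilities. Our stochastic ordering argument follows Huber's, but here one error law is least favorable against all alternatives at once. This is what permits two-sided errors and any dimension.

Several other ingredients are known. The check loss is the asymmetric Laplace negative log-likelihood (Yu and Moyeed, 2001). The Laplace law is asymptotically least favorable when the density at the median is bounded below (Poljak and Tsypkin, 1980). Sievers (1978) studied likelihood ratio scores for large deviations under a known error law. The invariance argument is classical (Pitman, 1939; Kiefer, 1957; Hooper, 1982). The selection threshold uses the coding methods of Jin et al (2011) and Scarlett and Cevher (2017).

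Section 2 states the bounds. Section 3 covers computation and the choice of $\gamma$. Proofs are in the supplemental material.

### 1.1 Notation

We write $\mathrm{vol}$ for Lebesgue measure and $\Phi$ for the standard normal distribution function. For a density $f$, let $\mathrm{TV}_m(f,a)$ be the total variation distance between $m$ independent draws from $f(\cdot-a)$ and $m$ independent draws from $f(\cdot+a)$. Competing estimators and regions are measurable and may be randomized. A nonrandomized rule is *equivariant* if adding $X\mathbf v$ to the response translates its output by $\mathbf v$.

## 2 Method

Fix $\tau\in(0,1)$ and consider

$$y_i=\mathbf x_i^\top\boldsymbol\beta^*+\epsilon_i,\qquad i=1,\dots,n,$$

with $\mathbf x_i\in\mathbb R^{p+1}$. The design matrix $X$ is fixed, except in Theorem 5. The errors are independent with continuous distribution functions $F=(F_1,\dots,F_n)$, and $F_i(0)=\tau$.

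Let $\rho_\tau(u)=u[\tau-I(u<0)]$ and $Q(\boldsymbol\beta)=\sum_i\rho_\tau(y_i-\mathbf x_i^\top\boldsymbol\beta)$. The Huber function $h_\gamma(u)$ equals $u^2/(2\gamma)$ for $|u|\le\gamma$ and $|u|-\gamma/2$ otherwise. The objective of Sherwood and Li is

$$H^\tau_\gamma(\boldsymbol\beta)=\frac1{2n}\sum_{i=1}^n h^\tau_\gamma(y_i-\mathbf x_i^\top\boldsymbol\beta),\qquad h_\gamma^\tau(u)=h_\gamma(u)+(2\tau-1)u,$$

with $H_0^\tau=Q/n$. Direct calculation gives

$$\rho_\tau(u+\gamma)-\rho_\tau(u-\gamma)=\gamma\,(h^\tau_\gamma)'(u).\tag{1}$$

We use two classes of errors, denoted $\mathcal F_A$ and $\mathcal F_B$.

**Condition A** For all $i$ and all $u\ge0$,
$$1-F_i(u)\le(1-\tau)e^{-c_fu/(1-\tau)}\quad\text{and}\quad F_i(-u)\le\tau e^{-c_fu/\tau}.$$

**Condition B** Each $F_i$ has a density $f_i$ with $c_f\le f_i(0)\le C_f$, and $f_i$ is $C_f'$-Lipschitz on $[-\varrho,\varrho]$.

Every log-concave density with $f_i(0)\ge c_f$ satisfies Condition A, because $\log F_i$ and $\log(1-F_i)$ are then concave and lie below their tangents at zero. The normal and chi-squared errors simulated by Sherwood and Li are log-concave. Condition B is their Condition 1, with the derivative bound written as a Lipschitz bound.

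Condition A holds with equality for the asymmetric Laplace density

$$g(u)=c_f\,e^{-\rho_\tau(u)/\sigma},\qquad \sigma=\tau(1-\tau)/c_f.$$

This density also satisfies Condition B when

$$C_f'\ge c_f^2/\min(\tau,1-\tau).\tag{2}$$

The impossibility statements under Condition A use only $g$. They therefore also apply under Condition B and (2).

The key comparison concerns the excess loss
$$D_{\boldsymbol\epsilon}(\mathbf v)=\sum_{i=1}^n\left[\rho_\tau(\epsilon_i-\mathbf x_i^\top\mathbf v)-\rho_\tau(\epsilon_i)\right]=Q(\boldsymbol\beta^*+\mathbf v)-Q(\boldsymbol\beta^*).$$

**Lemma 1** *Under Condition A, the errors can be coupled with independent $\xi_1,\dots,\xi_n$ of density $g$ so that $D_{\boldsymbol\epsilon}(\mathbf v)\ge D_{\boldsymbol\xi}(\mathbf v)$ for all $\mathbf v$ simultaneously.*

Thus any coefficient vector that fits better than the truth under the actual errors also does so under Laplace errors.

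### 2.1 Fixed dimension case

Assume that $X$ has rank $p+1$. For $V>0$, let $\hat C_V$ be the sublevel set $\{Q\le t\}$ that has volume $V$. If the minimizers of $Q$ already have volume greater than $V$, let $\hat C_V$ consist of the minimizers whose first coordinate is at most $t$, with $t$ chosen to give volume $V$. Let $\Gamma(V)$ be the probability that $\hat C_V$ contains $\boldsymbol\beta^*$ when the errors have density $g$. It does not depend on $\boldsymbol\beta^*$.

**Theorem 1** *For every $n$, every $X$ of rank $p+1$ and every $V>0$,*
$$\sup_{C}\ \inf_{\boldsymbol\beta^*,\,F\in\mathcal F_A}P(\boldsymbol\beta^*\in C)=\inf_{\boldsymbol\beta^*,\,F\in\mathcal F_A}P(\boldsymbol\beta^*\in\hat C_V)=\Gamma(V),$$
*where the supremum is over all data-dependent regions of volume at most $V$.*

No eigenvalue, leverage or growth condition is needed. The region does not involve $c_f$, so it is optimal for all values of $c_f$ at once.

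A uniform guarantee $P(\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le a)\ge1-\alpha$ for any estimator requires $1-\alpha\le\Gamma(V)$, where $V$ is the volume of the ball of radius $a$. In a group sparse model this applies with $X$ restricted to the active columns. For a general design, Theorem 1 does not say that a ball attains the bound.

With only an intercept, $\hat C_{2a}$ is an interval whose midpoint $m$ satisfies $Q(m-a)=Q(m+a)$. By (1), this is the estimating equation of the Huber approximation with $\gamma=a$. The next theorem extends this observation.

Suppose the only predictor is categorical with $d$ levels. Level $j$ has $n_j\ge1$ observations and quantile $\theta_j^*$. Minimizing $H_a^\tau$ separates over the levels. Let $\hat\theta_j$ be the smallest minimizer in level $j$.

**Theorem 2** *For one categorical predictor, all $n_1,\dots,n_d$ and every $a>0$,*
$$\sup_{\tilde{\boldsymbol\theta}}\ \inf_{\boldsymbol\theta^*,\,F\in\mathcal F_A}P(\|\tilde{\boldsymbol\theta}-\boldsymbol\theta^*\|_\infty\le a)=\prod_{j=1}^d\mathrm{TV}_{n_j}(g,a),$$
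*where the supremum is over all estimators. It is attained by the Huber estimator $\hat{\boldsymbol\theta}$ with $\gamma=a$. An equivariant estimator attains it only if it minimizes $H_a^\tau$ for almost every response vector.*

In this problem the approximation is the optimal procedure. Unsmoothed quantile regression is optimal only if it almost surely minimizes the same objective.

Condition B allows heavy tails, and the least favorable density then depends on $a$. Assume (2) and $0<2a<\min(\varrho,c_f/C_f')$. Put $c_a=c_f-C_f'a$ and

$$R(\gamma)=\frac{c_a(c_fa-C_f'a^2/2)}{C_f'\gamma}+\frac{c_a\gamma}2 .$$

There are unique $\gamma_+,\gamma_-\in(0,a)$ with $R(\gamma_+)=1-\tau$ and $R(\gamma_-)=\tau$. Let $\bar u$ be the point of $[-\gamma_-,\gamma_+]$ nearest to $u$, and define

$$\psi_a(u)=\log\frac{c_a+C_f'\bar u}{c_a-C_f'\bar u}.\tag{3}$$

**Theorem 3** *Assume (2) and $0<2a<\min(\varrho,c_f/C_f')$. For one categorical predictor and all $n_1,\dots,n_d$,*
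$$\sup_{\tilde{\boldsymbol\theta}}\ \inf_{\boldsymbol\theta^*,\,F\in\mathcal F_B}P(\|\tilde{\boldsymbol\theta}-\boldsymbol\theta^*\|_\infty\le a)=\prod_{j=1}^d\mathrm{TV}_{n_j}(g_a,a),$$
*where $g_a$ is the density defined in (S3). The supremum is attained by taking, in each level, the smallest root $m$ of $\sum_i\psi_a(y_i-m)=0$.*

As $a\to0$, the score (3) agrees to first order with a shifted and rescaled $(h_\gamma^\tau)'$, where

$$\gamma=\frac{\gamma_++\gamma_-}2\sim\frac{c_f^2\,a}{2\tau(1-\tau)C_f'}.$$

### 2.2 High dimensional case

Now $X$ is arbitrary and $p$ may exceed $n$. Let $\Theta$ be a finite set of coefficient vectors, such as a grid of group sparse vectors. For a penalty $w:\Theta\to\mathbb R$ and an integer $1\le M\le|\Theta|$, let $\hat C_w$ consist of the $M$ points with the smallest values of $Q+w$. Ties are broken by a fixed ordering.

**Theorem 4** *Consider all rules $C$ that report at most $M$ points of the finite set $\Theta$.*

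*(i) For each $\boldsymbol\beta^*\in\Theta$, the probability $P(\boldsymbol\beta^*\notin\hat C_w)$ is maximized over $\mathcal F_A$ by errors of density $g$.*

*(ii) The rule $\hat C_w$ minimizes $\sum_{\boldsymbol\beta^*\in\Theta}e^{-w(\boldsymbol\beta^*)/\sigma}\sup_{F\in\mathcal F_A}P(\boldsymbol\beta^*\notin C)$.*

*(iii) The minimax risk $\inf_C\max_{\boldsymbol\beta^*\in\Theta}\sup_{F\in\mathcal F_A}P(\boldsymbol\beta^*\notin C)$ equals the minimax risk when the errors are known to have density $g$.*

With the group lasso penalty as $w$, part (ii) is an exact optimality property of the objective of Kato (2011), restricted to $\Theta$. The Huber approximation reappears when the predictors are binary.

**Corollary 1** *Suppose there is no intercept and all $x_{ij}\in\{-1,1\}$. Let $\boldsymbol\beta^*=s\,b\,\mathbf e_j$, with unknown index $j$, sign $s$ and size $b\ge a>0$. Select the pair $(j,s)$ that maximizes $-s\,\partial_jH_a^\tau(\mathbf 0)$, breaking ties in a fixed order. Among all rules, this minimizes the average over $(j,s)$ of the error probability maximized over $b\ge a$ and $F\in\mathcal F_A$.*

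This is the predictor that determines the start of the penalized Huber path with $\gamma=a$. The predictors may be arbitrarily correlated.

We next allow continuous coefficients. There is an intercept, and there are $G$ groups of $d$ predictors with independent standard normal entries. Given $X$, the errors are independent and satisfy Condition A. Their laws may depend on all of $X$.

Let $\Theta_b$ contain the vectors with $\|\boldsymbol\beta\|_2\le n$ and exactly $q$ nonzero groups, each of norm at least $b$, where $0<b\sqrt q\le n$. With $\mathsf h$ denoting differential entropy, define

$$\mathcal I(v)=\mathsf h(\xi+\sqrt v\,Z)-\mathsf h(\xi)$$

for independent $\xi\sim g$ and $Z\sim N(0,1)$.

**Theorem 5** *In this Gaussian design, fix $\tau$, $c_f$ and $\eta\in(0,1)$. Let $n\to\infty$ with $qd\le n$ and $qd\log n=o(\log G)$.*

*(i) If $n\,\mathcal I(qb^2)\le(1-\eta)\,q\log G$, then for every rule the worst-case probability of selecting exactly the active groups tends to zero.*

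*(ii) If $n\,\mathcal I(qb^2)\ge(1+\eta)\,q\log G$ and $0\le\gamma=o(n^{-1}\log G)$, then every minimizer of $H_\gamma^\tau$ over $\Theta_b$ selects exactly the active groups with probability tending to one. The convergence is uniform over $\Theta_b$ and the error laws.*

When $q\log G=o(n)$, the threshold is

$$b^2\sim\frac{2\tau(1-\tau)\log G}{c_f^2\,n}.$$

The theorem also covers $n$ of order $q\log G$, where this approximation fails. Heteroscedasticity driven by inactive groups does not move the threshold.

## 3 Algorithm

The estimators in Theorems 2 and 3 require one monotone root search per level. The bound $\Gamma(V)$ depends only on $X$, $\tau$ and $c_f$. It can be simulated by drawing $\boldsymbol\xi$ and computing the volume of the set $K(\boldsymbol\xi)$ in the proof of Theorem 1. The rules in Theorems 4 and 5 search over the parameter set, and no claim is made about their computational efficiency.

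### 3.1 Choice of tuning parameter $\gamma$

Under Condition A, for one categorical predictor, $\gamma$ should equal the accuracy that is sought. The next result compares this choice with $\gamma=0$.

**Corollary 2** *Take one level with $n$ observations and $\tau=1/2$. Fix $a>0$ and put $s=2c_fa$. Over $\mathcal F_A$, the worst-case probability of an error larger than $a$ is $e^{-nE+o(n)}$, where*
$$E=s-\log(1+s)\quad\text{for the Huber estimator with }\gamma=a,$$
$$E=\tfrac12\left[s-\log(2-e^{-s})\right]\quad\text{for the lower sample median.}$$
*The ratio of the first exponent to the second lies strictly between one and two, and tends to two as $s\to\infty$.*

At high confidence levels, therefore, no estimator needs fewer than half the observations required by the median. The Huber approximation approaches this limit.

At a fixed confidence level the relevant tolerance is $a_n=t\sqrt{\tau(1-\tau)}/(c_f\sqrt n)$, with $t>0$ fixed. For one level, let $\Gamma_n$ be the best worst-case probability of an error at most $a_n$, over all estimators.

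**Theorem 6** *(i) Over $\mathcal F_A$, and over $\mathcal F_B$ when (2) holds,*
$$\Gamma_n=2\Phi(t)-1+O(n^{-1/2}).$$

*(ii) Suppose $\tau=1/2$, (2) fails and $\mathcal F_B$ is nonempty. Then over $\mathcal F_B$ there is $\kappa>0$ such that, for all large $n$,*
$$\Gamma_n\ge2\Phi(t)-1+\kappa n^{-1/3}.$$

Thus, once (2) holds, smoothing gives no uniform gain of order $n^{-1/3}$. At the median, (2) cannot be weakened.

Theorem 1 of Sherwood and Li states a centered normal limit for every $\gamma\to0$. In general this also needs $n\gamma^4\to0$, because the bias is of order $\gamma^2$ (Fernandes et al, 2021). Our proofs do not use that theorem, and the choice $\gamma=a_n$ meets the extra requirement.

## 4 Conclusion

Under Condition A, asymmetric Laplace errors are exactly least favorable for regions of fixed volume in every full rank design, and for finite parameter sets in any dimension. For one categorical predictor, the Huber approximation attains the exact bound for the largest error. Three problems remain open: the exact risk for Euclidean balls in a general design, an exact bound under Condition B in a general design, and the exact risk when (2) fails.

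## 5 Supplemental

All proofs follow the references.

## References

Birnbaum ZW (1948) On random variables with comparable peakedness. Ann Math Statist 19:76–81

Bobkov S, Madiman M (2011) Concentration of the information in data with log-concave distributions. Ann Probab 39:1528–1543

Chernoff H (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann Math Statist 23:493–507

Chernozhukov V, Hansen C, Jansson M (2009) Finite sample inference for quantile regression models. J Econometrics 152:93–103

Fernandes M, Guerre E, Horta E (2021) Smoothing quantile regressions. J Bus Econ Stat 39:338–357

He X, Pan X, Tan KM, Zhou WX (2023) Smoothed quantile regression with large-scale inference. J Econometrics 232:367–388

Hooper PM (1982) Invariant confidence sets with smallest expected measure. Ann Statist 10:1283–1294

Huber PJ (1965) A robust version of the probability ratio test. Ann Math Statist 36:1753–1758

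Huber PJ (1968) Robust confidence limits. Z Wahrsch Verw Gebiete 10:269–278

Jin Y, Kim YH, Rao BD (2011) Limits on support recovery of sparse signals via multiple-access communication techniques. IEEE Trans Inform Theory 57:7877–7892

Kaplan DM, Sun Y (2017) Smoothed estimating equations for instrumental variables quantile regression. Econometric Theory 33:105–157

Kato K (2011) Group lasso for high dimensional sparse quantile regression models. arXiv:1103.1458

Kiefer J (1957) Invariance, minimax sequential estimation, and continuous time processes. Ann Math Statist 28:573–601

Knight K (1998) Limiting distributions for $L_1$ regression estimators under general conditions. Ann Statist 26:755–770

Koenker R, Bassett G (1978) Regression quantiles. Econometrica 46:33–50

Newey WK, Powell JL (1990) Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. Econometric Theory 6:295–317

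Pitman EJG (1939) The estimation of the location and scale parameters of a continuous population of any given form. Biometrika 30:391–421

Poljak BT, Tsypkin JZ (1980) Robust identification. Automatica 16:53–63

Rieder H (1989) A finite-sample minimax regression estimator. Statistics 20:211–221

Scarlett J, Cevher V (2017) Limits on support recovery with probabilistic models: an information-theoretic framework. IEEE Trans Inform Theory 63:593–620

Sherwood B, Li S (2022) Quantile regression feature selection and estimation with grouped variables using Huber approximation. Stat Comput 32:75

Sievers GL (1978) Estimates of location: a large deviation comparison. Ann Statist 6:610–618

Stam AJ (1959) Some inequalities satisfied by the quantities of information of Fisher and Shannon. Inform Control 2:101–112

Tan KM, Wang L, Zhou WX (2022) High-dimensional quantile regression: convolution smoothing and concave regularization. J R Stat Soc Ser B 84:205–233

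Wang L, He X (2024) Analysis of global and local optima of regularized quantile regression in high dimensions: a subgradient approach. Econometric Theory 40:233–277

Yu K, Moyeed RA (2001) Bayesian quantile regression. Statist Probab Lett 54:437–447

---

# Supplemental Material

## Proofs

Write $P_{\boldsymbol\beta,f}$ for the law of the responses when the coefficient is $\boldsymbol\beta$ and all errors have density $f$. Constants $c,c'>0$ may change between lines.

### Proof of Lemma 1

*Proof.* Let $F_g$ be the distribution function of $g$. Condition A says that $F_i\ge F_g$ on $[0,\infty)$ and $F_i\le F_g$ on $(-\infty,0]$. This is the peakedness order of Birnbaum (1948), imposed on each side of zero.

Take independent uniform variables $U_i$, and set $\epsilon_i=F_i^{-1}(U_i)$ and $\xi_i=F_g^{-1}(U_i)$. Since $F_i(0)=F_g(0)=\tau$, we have $0\le\epsilon_i\le\xi_i$ when $U_i>\tau$. We have $\xi_i\le\epsilon_i\le0$ when $U_i<\tau$.

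The identity of Knight (1998) can be written as

$$\rho_\tau(u-z)-\rho_\tau(u)=\begin{cases}-\tau z+(z-u)_+,&u\ge0,\\ (1-\tau)z+(u-z)_+,&u\le0.\end{cases}$$

For every $z$, this does not increase as $u$ moves away from zero on either side. Take $z=\mathbf x_i^\top\mathbf v$ and sum over $i$. □

### Results for proofs of Theorems 1–3

The next lemma is a standard invariance argument, included for completeness.

**Lemma 2** *Let $X$ have full column rank, let $f$ be a density, and put $\ell_{\mathbf y}(\boldsymbol\beta)=\prod_if(y_i-\mathbf x_i^\top\boldsymbol\beta)$. Let $\mathcal K$ be a family of sets. Suppose $\hat C$ is equivariant and, for every $\mathbf y$, maximizes $\int_K\ell_{\mathbf y}$ over $K\in\mathcal K$. Then every rule $C$ with values in $\mathcal K$ satisfies*
$$\inf_{\boldsymbol\beta}P_{\boldsymbol\beta,f}(\boldsymbol\beta\in C)\le P_{\mathbf 0,f}(\mathbf 0\in\hat C).$$
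*If $C$ is equivariant and equality holds, then $C(\mathbf y)$ is also a maximizer for almost every $\mathbf y$.*

*Proof.* Let $\mathbf m(\mathbf y)$ be the least squares estimator. For an equivariant $C$ and a measurable set $B$, Fubini's theorem gives

$$\int_{\mathbf m(\mathbf y)\in B}\int_{C(\mathbf y)}\ell_{\mathbf y}(\boldsymbol\beta)\,d\boldsymbol\beta\,d\mathbf y=\int P_{\mathbf 0,f}(\mathbf 0\in C,\ \boldsymbol\beta+\mathbf m\in B)\,d\boldsymbol\beta=\mathrm{vol}(B)\,P_{\mathbf 0,f}(\mathbf 0\in C).\tag{S1}$$

Let $B_r$ be the centered ball of radius $r$. For an arbitrary rule $C$, split according to whether $\mathbf m\in B_{r+r'}$. On that event, use the maximizing property of $\hat C$ and apply (S1) to $\hat C$. This gives

$$\int_{B_r}P_{\boldsymbol\beta,f}(\boldsymbol\beta\in C)\,d\boldsymbol\beta\le\mathrm{vol}(B_{r+r'})\,P_{\mathbf 0,f}(\mathbf 0\in\hat C)+\mathrm{vol}(B_r)\,P_{\mathbf 0,f}(\|\mathbf m\|_2>r').$$

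Divide by $\mathrm{vol}(B_r)$, let $r\to\infty$, and then let $r'\to\infty$. The equality statement follows by comparing (S1) for $C$ and for $\hat C$. □

**Lemma 3** *Let $f_0$ be a positive continuous density whose distribution function satisfies $F_0(0)=\tau$. Suppose that*
$$\psi(u)=\log\frac{f_0(u-a)}{f_0(u+a)}$$
*is nondecreasing and is constant on each of $(-\infty,-\gamma_-]$ and $[\gamma_+,\infty)$, where $0<\gamma_\pm\le a$.*

*Let each error law range over a class that contains $F_0$. Suppose every member $F$ of the class satisfies $F\ge F_0$ on $[0,a+\gamma_+]$ and $F\le F_0$ on $[-a-\gamma_-,0]$.*

*Then, for one categorical predictor, the best worst-case probability of $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta^*\|_\infty\le a$ is $\prod_j\mathrm{TV}_{n_j}(f_0,a)$. It is attained by the smallest root $T_j$ of $\Psi_j(m)=\sum_{i\text{ in level }j}\psi(y_i-m)$. An equivariant estimator attains it only if its coordinates are roots for almost every $\mathbf y$.*

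*Proof.* The function $\psi$ takes both signs, because $f_0(\cdot-a)$ and $f_0(\cdot+a)$ are distinct densities. Hence $\Psi_j$ is continuous and nonincreasing, and has a smallest root.

*Bound for all estimators.* The integral of the likelihood over the cube with center $(m_1,\dots,m_d)$ and half-width $a$ is $\prod_jA_j(m_j)$, where

$$A_j(m)=\int_{m-a}^{m+a}\prod_{i\text{ in level }j}f_0(y_i-t)\,dt .$$

The derivative $A_j'(m)=\prod_if_0(y_i-m-a)-\prod_if_0(y_i-m+a)$ has the sign of $\Psi_j(m)$. So the maximizers of $A_j$ are exactly the roots of $\Psi_j$. By Lemma 2, no estimator has a worst-case success probability above that of $(T_j)$ under $f_0$. Lemma 2 also gives the last assertion.

*The worst case of $T_j$.* The event $-a<T_j-\theta_j^*\le a$ is

$$\sum_i\psi(\epsilon_i-a)\le0<\sum_i\psi(\epsilon_i+a).\tag{S2}$$

Couple $\epsilon_i=F_i^{-1}(U_i)$ and $\xi_i=F_0^{-1}(U_i)$. We claim that $\psi(\epsilon_i-a)\le\psi(\xi_i-a)$.

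- If $\xi_i\le0$, then $\epsilon_i\le0$. Both values equal $\min\psi$, because $\gamma_-\le a$.
- If $0<\xi_i\le a+\gamma_+$, then $\epsilon_i\le\xi_i$.
- If $\xi_i>a+\gamma_+$, then $\psi(\xi_i-a)=\max\psi$.

In the same way, $\psi(\epsilon_i+a)\ge\psi(\xi_i+a)$ almost surely. Thus (S2) for $\boldsymbol\xi$ implies (S2) for $\boldsymbol\epsilon$. The boundary event $T_j=\theta_j^*-a$ has probability zero under $f_0$, since it meets each line in the direction $(1,\dots,1)$ exactly once. So $f_0$ is the worst case.

*The value.* By equivariance, the probability of (S2) under $f_0$ is $P_{a,f_0}(T_j>0)-P_{-a,f_0}(T_j>0)$. The event $T_j>0$ is the event that the likelihood at $a$ exceeds the likelihood at $-a$. The difference is therefore $\mathrm{TV}_{n_j}(f_0,a)$. The levels are independent, which gives the product. □

### Proof of Theorem 1

*Proof.* The function $Q$ is convex and tends to infinity. So $\{Q=t\}$ has volume zero for $t>\min Q$, and $\mathrm{vol}\{Q\le t\}$ is continuous and strictly increasing on $[\min Q,\infty)$. Hence $\hat C_V$ is well defined and equivariant.

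Under $g$ the likelihood is $c_f^ne^{-Q/\sigma}$. It is at least as large at each point of $\hat C_V$ as at each point outside. Thus $\hat C_V$ maximizes its integral among sets of volume at most $V$. Lemma 2 bounds the worst-case coverage of every region by $\Gamma(V)$.

For the reverse inequality, let $v_0$ be the first coordinate of $\mathbf v$ and define

$$K(\boldsymbol\epsilon)=\{\mathbf v:D_{\boldsymbol\epsilon}(\mathbf v)<0\}\cup\{\mathbf v:D_{\boldsymbol\epsilon}(\mathbf v)\le0,\ v_0\le0\}.$$

If $Q(\boldsymbol\beta^*)>\min Q$, this set has the volume of $\{Q\le Q(\boldsymbol\beta^*)\}$. Otherwise it has the volume of the set of minimizers whose first coordinate is at most that of $\boldsymbol\beta^*$. In both cases,

$$\boldsymbol\beta^*\in\hat C_V\iff\mathrm{vol}\,K(\boldsymbol\epsilon)\le V.$$

Lemma 1 gives $K(\boldsymbol\epsilon)\subseteq K(\boldsymbol\xi)$. The coverage is therefore at least $P\{\mathrm{vol}\,K(\boldsymbol\xi)\le V\}=\Gamma(V)$. □

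### Proof of Theorem 2

*Proof.* By (1),
$$\log\frac{g(u-a)}{g(u+a)}=\frac a\sigma\,(h_a^\tau)'(u).$$
Apply Lemma 3 with $f_0=g$ and $\gamma_\pm=a$. The roots of $\Psi_j$ are the minimizers of the Huber objective in level $j$. □

### Proof of Theorem 3

*Proof.* Write $L=C_f'$ and $S(u)=c_fu-Lu^2/2$. Since $c_f>2La$, we have $2S(a)/L>a^2$, so $R$ is strictly decreasing on $(0,a]$. Also $R(0+)=\infty$, and (2) gives $R(a)=c_ac_f/L<\min(\tau,1-\tau)$. This proves that $\gamma_\pm$ exist and are unique.

Put $k_\pm=(c_a-L\gamma_\pm)/(c_a+L\gamma_\pm)\in(0,1)$, and define recursively

$$g_a(u)=\begin{cases}c_f-L|u|,&-a-\gamma_-\le u\le a+\gamma_+,\\ k_+\,g_a(u-2a),&u>a+\gamma_+,\\ k_-\,g_a(u+2a),&u<-a-\gamma_-.\end{cases}\tag{S3}$$

The choice of $k_\pm$ makes $g_a$ continuous. It is positive, integrable and piecewise linear, with slopes bounded by $L$.

Let $m_+=\int_0^\infty g_a$. The recursion gives

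$$m_+=S(a+\gamma_+)+k_+\left[S(a-\gamma_+)+m_+\right].$$

Substituting $S(a\pm\gamma)=S(a)\pm c_a\gamma-L\gamma^2/2$ yields

$$m_+=\frac{2c_aS(a)+c_aL\gamma_+^2}{2L\gamma_+}=R(\gamma_+)=1-\tau.$$

Likewise $\int_{-\infty}^0g_a=R(\gamma_-)=\tau$. Thus $g_a$ is a density that satisfies Condition B.

For $-\gamma_-\le u\le\gamma_+$ we have $g_a(u-a)=c_a+Lu$ and $g_a(u+a)=c_a-Lu$. By (S3), their ratio is $1/k_+$ to the right of this interval and $k_-$ to its left. So the logarithm of the ratio is $\psi_a$.

Finally, Condition B implies $f_i(u)\ge c_f-L|u|=g_a(u)$ on $[-a-\gamma_-,a+\gamma_+]\subset[-\varrho,\varrho]$. Integrating from zero gives the inequalities between distribution functions that Lemma 3 requires. Apply that lemma with $f_0=g_a$. □

### Proof of Theorem 4

*Proof.* A point $\boldsymbol\beta$ precedes $\boldsymbol\beta^*$ when $D_{\boldsymbol\epsilon}(\boldsymbol\beta-\boldsymbol\beta^*)<w(\boldsymbol\beta^*)-w(\boldsymbol\beta)$. Equality also counts if $\boldsymbol\beta$ is earlier in the fixed ordering. By Lemma 1, every point that precedes $\boldsymbol\beta^*$ under $\boldsymbol\epsilon$ also precedes it under $\boldsymbol\xi$. This proves (i).

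Under $g$ and the prior proportional to $e^{-w/\sigma}$, the rule $\hat C_w$ reports the $M$ points of highest posterior probability. It is therefore a Bayes rule. The worst-case risk of any rule is at least its risk under $g$, with equality for $\hat C_w$ by (i). This proves (ii).

For (iii), let $r^*$ be the minimax risk under $g$. Let $\mathcal R\subset[0,1]^\Theta$ be the closed convex hull of the risk vectors under $g$ of all the rules $\hat C_w$. Every strictly positive prior $\pi$ has a Bayes rule of this form, so $\min_{\mathbf r\in\mathcal R}\pi^\top\mathbf r\le r^*$. By continuity this holds for all priors.

The minimax theorem for compact convex sets now gives $\mathbf r\in\mathcal R$ with all coordinates at most $r^*$. Hence finite mixtures of the rules $\hat C_w$ have maximum risk under $g$ arbitrarily close to $r^*$. By (i), their risk under any $F\in\mathcal F_A$ is no larger. The opposite inequality holds because $g$ satisfies Condition A. □

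### Proof of Corollary 1

*Proof.* For $z\in\{-1,1\}$, identity (1) gives

$$\rho_\tau(y-az)=\tfrac12\left[\rho_\tau(y-a)+\rho_\tau(y+a)\right]-\tfrac a2\,z\,(h_a^\tau)'(y).$$

So the rule minimizes $Q$ over $\{\pm a\mathbf e_j\}$. By Theorem 4(ii), with $w=0$ and $M=1$, it is optimal when $b=a$.

Let $z_i=sx_{ij}$ for the true pair, and define $z_i'$ in the same way for a competitor. The margin in favor of the true pair is a positive multiple of

$$\sum_{i:\,z_i\ne z_i'}z_i\,(h_a^\tau)'(bz_i+\epsilon_i).$$

This is nondecreasing in $b$, so the worst case of the rule occurs at $b=a$. □

### Results for proof of Theorem 5

Let $g^{(v)}$ be the density of $\xi+\sqrt vZ$, and put
$$W_v=\log g(\xi)-\log g^{(v)}(\xi+\sqrt vZ).$$
Then $EW_v=\mathcal I(v)$.

**Lemma 4** *The function $\mathcal I$ is increasing and concave, with $\mathcal I(0)=0$ and $\mathcal I'(0+)=c_f^2/[2\tau(1-\tau)]$. Also $\mathrm{Var}(W_v)\le c'\mathcal I(v)$. For independent copies $W_{v,i}$ and $\delta\in(0,1)$,*
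$$P\Big\{\sum_{i=1}^nW_{v,i}\le(1-\delta)\,n\,\mathcal I(v)\Big\}\le e^{-c\delta^2n\mathcal I(v)}.$$
*The constants depend only on $\tau$ and $c_f$.*

*Proof.* Suppose $v\le1$. Since $\log g$ is $1/\sigma$-Lipschitz,
$$|\log g^{(v)}-\log g|\le\log Ee^{\sqrt v|Z|/\sigma}\le c'\sqrt v.$$
Hence $|W_v|\le c'\sqrt v(1+|Z|)$. In particular, $\mathcal I$ is continuous at zero.

De Bruijn's identity (Stam, 1959) states that $2\mathcal I'(v)$ is the Fisher information of $g^{(v)}$. Fisher information does not increase under convolution and is lower semicontinuous. For $g$ it equals $c_f^2/[\tau(1-\tau)]$. These facts give the first sentence of the lemma. With $\nu=\min(\sqrt v,1)$, they also give $\mathcal I(v)\ge\mathcal I(1)\nu^2$.

For $v>1$, use the following bound of Bobkov and Madiman (2011): if $Y$ has a log-concave density $f$ on the line, then
$$E\exp\left\{\tfrac12|\log f(Y)-E\log f(Y)|\right\}<4.$$
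Both $g$ and $g^{(v)}$ are log-concave.

Thus, for every $v$, the variable $W_v-\mathcal I(v)$ has subexponential norm at most $c'\nu$. The variance bound follows. Bernstein's inequality bounds the probability of a downward deviation $t$ of the sum by $\exp[-c\min\{t^2/(n\nu^2),\,t/\nu\}]$. Take $t=\delta n\mathcal I(v)$. □

### Proof of Theorem 5

*Proof.* Write $p_{\boldsymbol\beta}$ for the conditional density of $\mathbf y$ given $X$ when the errors have density $g$.

(i) Use errors of density $g$ and a zero intercept. Choose the active set uniformly among the $N=\binom Gq$ possibilities, and give each active group the coefficient $b\mathbf e_1$. Put $v=qb^2$ and $\bar p(\mathbf y)=\prod_ig^{(v)}(y_i)$. Then $\log(p_{\boldsymbol\beta^*}/\bar p)$ is a sum of $n$ independent copies of $W_v$.

For any rule, split the success event according to whether $p_{\boldsymbol\beta^*}\le e^t\bar p$. The events of selecting different sets are disjoint, so the average success probability is at most

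$$P\Big(\sum_iW_{v,i}>t\Big)+e^t/N.$$

Take $t=(1-\eta/2)q\log G$. By Lemma 4 and Chebyshev's inequality, the first term is at most $c'/(\eta^2q\log G)$. The second tends to zero, because $N\ge(G/q)^q$ and $\log q=o(\log G)$.

(ii) *Reduction to Laplace errors.* We have $Q-n\gamma/4\le nH_\gamma^\tau\le Q$. A selection error therefore implies that some $\boldsymbol\beta\in\Theta_b$ with the wrong active set has $D_{\boldsymbol\epsilon}(\boldsymbol\beta-\boldsymbol\beta^*)\le n\gamma/4$.

Apply Lemma 1 conditionally on $X$. The same inequality then holds for $D_{\boldsymbol\xi}$, and $\boldsymbol\xi$ is independent of $X$. It suffices to bound the probability of this last event. From now on, let $\mathbf y=X\boldsymbol\beta^*+\boldsymbol\xi$.

*Discretization.* Let $\mathcal N$ be a net of the ball of radius $n$ in $\mathbb R^{qd+1}$, with mesh $1/(n\sqrt{qd+1})$. By the growth assumptions we can take $2^q|\mathcal N|=G^{o(1)}$.

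With probability tending to one, $\max_{i,j}|x_{ij}|\le2\sqrt{\log G}$. Rounding the coefficients on any active set to $\mathcal N$ then changes $Q$ by at most $2\sqrt{\log G}$. Since $n\gamma=o(\log G)$, for large $n$ the event above implies

$$p_{\boldsymbol\beta}\ge G^{-\eta/8}p_{\boldsymbol\beta^*}\tag{S4}$$

for some rounded $\boldsymbol\beta$ on a wrong active set.

Let $\mathcal S$ be the true active set. Such a $\boldsymbol\beta$ is specified by a nonempty set $A\subseteq\mathcal S$ of missed groups, a set $A'$ of $k=|A|$ inactive groups, and a point $\boldsymbol\vartheta\in\mathcal N$. The entries of $\boldsymbol\vartheta$ are assigned first to the intercept, then to $\mathcal S\setminus A$, and then to $A'$.

*Two likely events.* Let $\bar p_A$ be the true conditional density of $\mathbf y$ given $X_{\mathcal S\setminus A}$. Let $\bar p_{A,\boldsymbol\vartheta}$ be the average of $p_{\boldsymbol\beta}$ over $X_{A'}$. This is also a conditional density given $X_{\mathcal S\setminus A}$, and it does not depend on $A'$.

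The variable $\log(p_{\boldsymbol\beta^*}/\bar p_A)$ is a sum of $n$ independent copies of $W_v$, with $v=\|\boldsymbol\beta_A^*\|_2^2\ge kb^2$. Monotonicity and concavity give

$$n\,\mathcal I(v)\ge(k/q)\,n\,\mathcal I(qb^2)\ge(1+\eta)\,k\log G.$$

By Lemma 4, outside an event of probability at most $2^qG^{-c\eta^2}$,

$$p_{\boldsymbol\beta^*}\ge G^{(1+\eta/2)|A|}\,\bar p_A\quad\text{for all nonempty }A\subseteq\mathcal S.\tag{S5}$$

Also $E(\bar p_{A,\boldsymbol\vartheta}/\bar p_A)=1$. By Markov's inequality, outside an event of probability at most $2^q|\mathcal N|G^{-\eta/8}$,

$$\bar p_{A,\boldsymbol\vartheta}\le G^{\eta/8}\,\bar p_A\quad\text{for all }A\text{ and }\boldsymbol\vartheta.\tag{S6}$$

*Union bound.* Condition on $(\mathbf y,X_{\mathcal S})$ satisfying (S5) and (S6). The inactive groups are still independent Gaussian. By Markov's inequality, the conditional probability of (S4) for one triple $(A,A',\boldsymbol\vartheta)$ is at most

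$$G^{\eta/8}\,\bar p_{A,\boldsymbol\vartheta}/p_{\boldsymbol\beta^*}\le G^{\eta/4-(1+\eta/2)k}.$$

There are at most $G^k$ choices of $A'$. The sum over all triples is at most $2^q|\mathcal N|G^{-\eta/4}$, which tends to zero. None of these bounds depends on $\boldsymbol\beta^*$ or on the error laws. □

### Proof of Corollary 2

*Proof.* Here $g(u)=c_fe^{-2c_f|u|}$. The theorem of Chernoff (1952) gives

$$\lim_{n\to\infty}\left[1-\mathrm{TV}_n(g,a)\right]^{1/n}=\min_{0\le\lambda\le1}\int g(u-a)^\lambda g(u+a)^{1-\lambda}du.$$

By symmetry and convexity, the minimum is at $\lambda=1/2$. There the integral is $c_f\int e^{-2c_f\max(|u|,a)}du=(1+s)e^{-s}$. Theorem 2 now gives the first exponent.

Under the coupling in Lemma 1, each order statistic of $\boldsymbol\epsilon$ lies between zero and the corresponding order statistic of $\boldsymbol\xi$. So $g$ is also the worst case for the sample median. With $\pi=P(\xi>a)=e^{-s}/2$, the binomial large deviation exponent is $-\frac12\log[4\pi(1-\pi)]$. This is the second exponent.

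The ratio exceeds one because $2e^s-1>(1+s)^2$. It is less than two because $1+s>2-e^{-s}$. The limit as $s\to\infty$ is immediate. □

### Proof of Theorem 6

*Proof.* Write $a=a_n$.

(i) Let $f_0$ be $g$ or $g_a$, with the score $\psi$ of Lemma 3. Put $\lambda=2ac_f/[\tau(1-\tau)]$. In the case of $g_a$, the equations for $\gamma_\pm$ give

$$\gamma_+=\frac{c_f^2a}{C_f'(1-\tau)}+O(a^2),\qquad\gamma_-=\frac{c_f^2a}{C_f'\tau}+O(a^2).$$

In both cases, $\psi(u)=\lambda[\tau-I(u<0)]+O(a^2)$ for $|u|\ge a$, and $\psi=O(a)$ everywhere.

Let $\xi\sim f_0$, and let $W$ be either $\psi(\xi-a)$ or $-\psi(\xi+a)$. Then $EW^2=\lambda^2\tau(1-\tau)+O(a^3)$. Since $W$ is a log likelihood ratio, $Ee^W=1$. Hence $EW=-EW^2/2+O(a^3)$.

A sum of $n$ independent copies of $W$ therefore has mean $-2t^2+O(n^{-1/2})$ and variance $4t^2+O(n^{-1/2})$. By the Berry–Esseen theorem, each inequality in (S2) fails with probability $\Phi(-t)+O(n^{-1/2})$. The two failures are disjoint. Theorems 2 and 3 complete the proof.

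(ii) Write $L=C_f'<2c_f^2$ and $\omega=1-L/(2c_f^2)$. Let $\gamma=\delta n^{-1/3}$ for a small constant $\delta>0$, and use the score

$$\psi(u)=(1-\omega)\,\mathrm{sign}(u)+\omega\,h_\gamma'(u).$$

Let $T=\inf\{m:\sum_i\psi(y_i-m)\le0\}$. An error larger than $a$ implies $\sum_i\psi(\epsilon_i-a)>0$ or $\sum_i\psi(\epsilon_i+a)\le0$.

For large $n$ we have $a\le\gamma\le\varrho/2$. Put $\mu_i(m)=E\psi(\epsilon_i-m)$. For $|m|\le a$, Condition B gives

$$|\mu_i(0)|=\frac\omega\gamma\Big|\int_{-\gamma}^\gamma\big[F_i(u)-\tfrac12\big]du\Big|\le\frac{L\gamma^2}3,$$

$$-\mu_i'(m)=2(1-\omega)f_i(m)+\frac\omega\gamma\int_{m-\gamma}^{m+\gamma}f_i\ \ge\ 2c_f-\omega L\gamma-2La=:J.$$

Since $\int(1-\psi^2)=2\gamma(\omega-\omega^2/3)$, it also gives

$$E\psi^2(\epsilon_i-m)\le1-2\gamma(c_f-2L\gamma)(\omega-\omega^2/3)=:s_n^2.$$

The variances tend to one uniformly, because the densities are bounded near zero.

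Let $t_n=\sqrt n\,aJ/s_n$ and $B=\sum_i\mu_i(0)/(\sqrt n\,s_n)$. Since $a=t/(2c_f\sqrt n)$ and $L=2c_f^2(1-\omega)$,

$$t_n=t\left(1+\tfrac23c_f\omega^2\gamma\right)+O(n^{-1/2}),\qquad B^2\le L^2n\gamma^4=L^2\delta^3\gamma.$$

For large $n$, both $t_n+B$ and $t_n-B$ are positive. The Berry–Esseen theorem for independent summands bounds the error probability, uniformly over $\mathcal F_B$, by

$$\Phi(-t_n+B)+\Phi(-t_n-B)+O(n^{-1/2})\le2\Phi(-t_n)+B^2+O(n^{-1/2}).$$

The right side is at most $2\Phi(-t)-c\gamma+L^2\delta^3\gamma+O(n^{-1/2})$, where $c>0$ does not depend on $\delta$. Choosing $\delta$ with $L^2\delta^3\le c/2$ proves the claim. □
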